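# When does closing the gap shrink the tree? An Occam bound for cutting planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut selection policies are commonly trained on gap closed, although the quantity that matters is the size of the branch-and-cut tree. We determine how well the first score bounds the second when the objective is random and the cuts are chosen with full knowledge of it. Consider a program with $n$ binary variables and arbitrary constraints, whose objective coefficients are independent with densities at most $\phi$. We prove that, with high probability, every set of cuts that can be described with $B\ge n$ bits and leaves a gap of at most $2^{-\ell}n/\phi$ gives a best-bound tree of size $T$ with
$$\log_2T\le(1+o(1))\,B/\ell+O(\log n).$$
This holds for every variable branching rule, and $o(1)$ refers to $\ell\to\infty$. The constant $1$ is optimal for mixed-binary programs.

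For $R$ rounds of Gomory tableau cuts on pure binary programs, with $O(n)$ rows kept in the LP, the worst case of $\log T$ over instances, policies and branching rules is $\Theta(n\min\{1,R/\ell\})$, up to an additive $O(\log n)$. Finally, we consider set covering with bounded column sums and a learnable class of $O(n)$-bit policies. For bounded $\phi$, training on LP bounds alone gives subexponential geometric-mean tree size whenever some policy in the class achieves it.

## 1 Introduction

A branch-and-cut solver can generate far more cutting planes than it can afford to keep, and a growing literature learns from data which ones to select. Tang, Agrawal and Faenza [TAF20] select Gomory cuts by reinforcement learning, with the improvement of the linear programming (LP) bound as the reward. Paulus et al. [PZK+22] imitate an expert that picks the cut with the largest improvement. The number of training instances needed is studied in [BPSV21, CKFB24, KL25].

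Khalife and Lodi [KL25] set the two natural scores side by side. Tree size reflects running time, but evaluating it means solving an integer program. Gap closed costs one LP. They ask how good a proxy the cheap score is, in theory and in practice, and they find that it works well in experiments. Their theorems treat each score separately, so the theoretical question remains: what does a small remaining gap imply about the tree?

Two observations shape our answer.

1. Gap closed alone implies nothing. Cheng and Basu [CB26, Theorems 3.1 and 3.3] show that selecting cuts by bound improvement can be exponentially suboptimal, and that almost all of the gap can be closed while the tree stays exponential. Shah, Dey and Molinaro [SDM24] show that adding cuts can even enlarge the tree. A random objective does not remove the difficulty, because cuts depend on the objective. The inequality $c^{\mathsf T}x\le z_{\rm IP}+\varepsilon$ leaves a gap of at most $\varepsilon$, yet every integer-feasible subproblem whose bound exceeded $z_{\rm IP}$ still has such a bound.

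   *We show* that this failure is a form of overfitting, and we measure it. Under a random objective, cuts that reduce the normalized gap to $2^{-\ell}$ and leave $2^t$ nodes need about $t\ell$ bits to describe, once $t\ell$ exceeds $n$ (Theorem 3.1). The leading constant is optimal (Theorem 3.3).

2. A policy that selects tableau cuts has few options, however large the network behind it. If the LP has $O(n)$ rows, one round is specified by $O(n)$ bits.

   *We show* that this count gives the true worst-case behavior for every number $R$ of rounds (Theorem 3.5). The remaining gap guarantees a subexponential tree when $R=o(\ell)$, and it gives no such guarantee when $R=\Omega(\ell)$.

**Table 1.** Bounds on $\log T$ for $n$ binary variables, a $\phi$-smooth objective, best-bound node selection and remaining gap at most $2^{-\ell}n/\phi$. Additive $O(\log n)$ terms are omitted.

| Cuts | Upper bound, all branching rules | Lower bound |
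|---|---|---|
| Any cuts described by $B$ bits, $n\le B\le n\ell$ | $(1+o(1))B/\ell$ | $B/(\ell+3)$, mixed-binary, all branching rules |
| $R$ rounds of tableau cuts, $O(n)$ rows | $O(n\min\{1,R/\ell\})$ | $\Omega(n\min\{1,R/\ell\})$, most-fractional branching |

The closest positive results concern random programs without cuts. Dey, Dubey and Molinaro [DDM21] bound the tree in terms of the gap and the reduced costs, and obtain polynomial trees for random packing problems with a fixed number $m$ of rows. Borst, Dadush, Huiberts and Tiwari [BDHT20] obtain size $n^{O(m)}e^{2\sqrt{2n\Delta}}$ for gap $\Delta$ and independent isotropic logconcave columns. See [BDM22, DMX26] for further models. Cuts destroy this independence, and the factor $n^{O(m)}$ is vacuous with linearly many rows.

Nor would a bound on the expected tree size for each fixed relaxation suffice here. A union bound over the possible cuts would cost a factor $2^B\ge2^n$. We prove instead that a tree with $2^t$ nodes and a normalized gap of $2^{-\ell}$ occur together with probability only about $2^{-t\ell}$.

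The form of our result is that of Occam's razor [BEHW87]. The proof uses the separating trees of Mendelson, Rudelson and Vershynin [MV03, RV06], and a multidimensional version of the isolation argument [MVV87, BV06, RT09]. The step that produces the sharp constant uses convexity to turn a search tree into a much larger self-similar set of near-optimal points.

Section 2 fixes the model, and Section 3 states the bounds. Section 4 applies them to training, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Preliminaries

Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$.

### 2.1 Branch and cut and cutting planes

We consider feasible programs
$$z_{\rm IP}(c)=\max\{c^{\mathsf T}x+d^{\mathsf T}y:(x,y)\in P,\ x\in\mathbb Z^n\},$$
where $P\subseteq[0,U]^n\times\mathbb R^{n'}$ is a polytope and $U$ is a positive integer. The program is *binary* if $U=1$ and *pure* if $n'=0$.

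A *relaxation* is a polytope $K\subseteq P$ containing all feasible points, that is, $P$ together with a set of cuts. Let $z(K,c)$ be its LP value. The remaining gap and the gap closed are
$$\Delta(K,c)=z(K,c)-z_{\rm IP}(c),\qquad \mathrm{gc}(K,c)=1-\frac{\Delta(K,c)}{\Delta(P,c)},$$
with $\mathrm{gc}=1$ if $\Delta(P,c)=0$.

After the cuts are added, branch and bound runs on $K$. A node is closed if its LP is infeasible, returns an integral $x$, or has a value no better than the incumbent. Otherwise a fractional coordinate $x_j^*$ of its LP optimum is chosen, and the node is split into $x_j\le\lfloor x_j^*\rfloor$ and $x_j\ge\lceil x_j^*\rceil$.

*Best-bound* node selection processes an open node of largest LP value. It never branches on a node of value below $z_{\rm IP}$, because either the incumbent is optimal or some open node contains an optimal solution [DDM21, Lemma 1].

We write $T(K,c)$ for the largest number of nodes in a best-bound run, over all branching rules and tie-breaking. We write $T_{\min}(K,c)$ for the smallest number of nodes in any run. The leaves are disjoint boxes with integer bounds, so $T\le2(U+1)^n$.

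For a pure program with $P=\{x\ge0:Ax\le b\}$ and integer data, introduce slack variables. A row $\xi_0+\sum_j\bar a_j\xi_j=\bar b$ of the simplex tableau yields the *Gomory cut* $\xi_0+\sum_j\lfloor\bar a_j\rfloor\xi_j\le\lfloor\bar b\rfloor$ [Gom58]. The basic variable $\xi_0$ may be a slack. Eliminating the slacks gives an inequality in $x$ with integer coefficients.

### 2.2 Learning theory

**Definition 2.1 (Smooth objective).** The vector $c$ is *$\phi$-smooth* if its coordinates are independent and have densities at most $\phi$. A distribution over instances is $\phi$-smooth if this holds conditionally on $(P,d)$, whose distribution is arbitrary.

**Definition 2.2 (Description length).** Let $\mathcal K$ be a countable family of relaxations of $P$. A *description length* is a function $B:\mathcal K\to[n,\infty)$ with $\sum_{K\in\mathcal K}2^{-B(K)}\le1$. A *policy* is a measurable map from instances to relaxations. It *uses $B$ bits*, where $B\ge n$, if for each $(P,d)$ it outputs at most $2^B$ different relaxations as $c$ varies.

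For example, $\mathcal K$ may consist of all relaxations obtained from finitely many rational cuts. Then $B(K)$ can be the length of a prefix-free encoding of the cuts, raised to $n$ if it is smaller.

The next notion is fat-shattering with witnesses on a grid. We will apply it to sets of LP solutions.

**Definition 2.3 (Shattered cells).** For a positive integer $Q$, a *$Q$-cell of dimension $k$* is a pair $(J,t)$ with $J\subseteq[n]$, $|J|=k$ and $t\in\{0,\frac1Q,\dots,U-\frac1Q\}^J$. A set $S\subseteq[0,U]^n$ *shatters* it if, for every $I\subseteq J$, some $x\in S$ has $x_j\ge t_j+\frac1Q$ on $I$ and $x_j\le t_j$ on $J\setminus I$.

**Definition 2.4 (Separated sets).** For $\theta>0$, a finite set $X\subset\mathbb R^n$ is *$\theta$-separated* if it is a singleton, or if it can be partitioned into two $\theta$-separated sets $X_0,X_1$ such that, for some coordinate $j$, we have $x'_j\ge x_j+\theta$ for all $x\in X_0$ and $x'\in X_1$.

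**Lemma 2.5 ([RV06, Lemma 3.6], rescaled).** A $(2/Q)$-separated set $X\subseteq[0,U]^n$ shatters at least $|X|$ different $Q$-cells.

We also use uniform convergence [AB09, Chapter 19]. For a class $\mathcal H$ of $[0,1]$-valued functions, $O(\varepsilon^{-2}(\mathrm{Pdim}(\mathcal H)\log\frac1\varepsilon+\log\frac1\delta))$ independent samples estimate all expectations to within $\varepsilon$ with probability $1-\delta$. Here $\mathrm{Pdim}$ is the pseudo-dimension.

## 3 Statement of results

Throughout, $C$ denotes a constant that depends only on $U$.

### 3.1 Over the pool of all valid cuts

**Theorem 3.1 (Occam bound).** Fix $P$, $d$, a countable family $\mathcal K$ of relaxations and a description length $B$. Let $c$ be $\phi$-smooth and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $K\in\mathcal K$ and every integer $\ell\ge2$ with $\Delta(K,c)\le2^{-\ell}n/\phi$,
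$$\log T(K,c)\le\left(1+C\sqrt{\frac{\log\ell}{\ell}}\right)\log(U+1)\,\frac{B(K)+\log(1/\delta)}{\ell}+\log n+C.$$

The bound holds for all $K$ at once, so the cuts may be produced by any procedure after $c$ is revealed. It involves neither the number of original constraints nor the size of their coefficients.

**Corollary 3.2.** Let the instance distribution be $\phi$-smooth. If a policy uses $B$ bits and $\mathbb E\,\Delta\le\gamma n$, where $0<\phi\gamma\le1/16$, then
$$\mathbb E\log T\le\frac{C\,B}{\log(1/(\phi\gamma))}+\log n+C.$$

For a pure binary program with $|c_j|\le1$ we have $\Delta(P,c)\le n$. The hypothesis $\mathbb E\,\Delta\le\gamma n$ then follows from $\mathbb E\,\mathrm{gc}\ge1-\gamma$. Thus the average gap closed bounds the geometric mean of the tree size.

The corollary covers the first pool studied in [KL25], the Chvátal–Gomory (CG) cuts $\lfloor u^{\mathsf T}A\rfloor x\le\lfloor u^{\mathsf T}b\rfloor$ with $u\in[0,1]^m$. For integer data with columns $A_j$, there are at most $(1+\|b\|_1)\prod_j(1+\|A_j\|_1)$ such cuts. If the absolute values of the entries of $A$ and $b$ sum to $O(n)$, this number is $2^{O(n)}$ by the AM–GM inequality. Every policy that adds a bounded number of these cuts then uses $O(n)$ bits.

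The next theorem shows that the Occam bound is attained, even by a perfect predictor of gap closed.

**Theorem 3.3 (Sharpness).** Let $2\le t\le n$ and $\ell\ge2$ be integers, and let $c$ be uniform on $[0,1]^n$. There are a mixed-binary program with $n$ binary variables and a fixed pool of at most $2^{t(\ell+3)}$ cuts such that, almost surely:

1. every single cut of the pool that maximizes gap closed gives $\Delta\le2^{-\ell}n$ and $T_{\min}\ge2^t$;
2. another cut of the pool gives $T=3$.

With $B=t(\ell+3)$, the first item reads $\log T_{\min}\ge B/(\ell+3)$. Hence the leading constant in Theorem 3.1 cannot be lowered for $U=1$.

### 3.2 Over the pool of cuts from the tableau

Consider a pure program with integer data and $m$ rows. In one *round*, a policy takes an optimal basis of the current LP, adds any subset of the Gomory cuts from its tableau, and deletes any subset of the earlier cuts. It *keeps $r$ cuts* if at most $r$ cuts remain at the end of each round. The tableau model of [KL25] is the case $R=r=1$.

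**Proposition 3.4.** Over all objectives and all policies that run $R$ rounds and keep $r$ cuts, at most $2^{R(n+2m+3r)}$ relaxations of a given program can be reached.

**Theorem 3.5 (Rounds of Gomory cuts).** Consider pure binary programs with integer data and $m\le3n$ rows, and policies that run $R\ge1$ rounds and keep $n$ cuts.

1. Let $c$ be $\phi$-smooth. With probability at least $1-2^{-n}$, for every policy and every integer $\ell\ge2$ such that the remaining gap is at most $2^{-\ell}n/\phi$,
$$\log T\le Cn\min\{1,R/\ell\}+\log n+C.$$
2. For all $n,R\ge1$ and $\ell\ge2$, there are a program, a $\phi$-smooth objective with $\phi=1000$ and $|c_j|\le33$, and a policy with the following property. For every $c$ in the support and every choice of optimal bases, we have $\Delta\le2^{-\ell}n/\phi$ and $\mathrm{gc}\ge1-2^{-\ell}$, but
$$\log T\ge\frac n{210}\min\{1,R/\ell\}-1.$$
The rule that branches on a most fractional variable builds a tree this large.

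For a constant number of rounds and bounded $\phi$, an $o(n)$ gap therefore implies a tree of size $2^{o(n)}$, whatever the selection policy. On the other hand, $\ell$ rounds can close all but a $2^{-\ell}$ fraction of the gap and still leave $2^{\Omega(n)}$ nodes.

## 4 Training on gap closed

The results so far say that a small gap is sufficient for a small tree. For sparse set covering it is also necessary. Together, the two directions compare a policy trained on the proxy with the best policy for tree size. Set covering is one of the two problems in the experiments of [KL25].

Consider feasible instances $\min\{c^{\mathsf T}x:Ax\ge\mathbf 1,\ x\in\{0,1\}^n\}$ with a $0/1$ matrix $A$, drawn from a $\phi$-smooth distribution with $c\in[0,1]^n$. The earlier definitions apply after negating $c$.

Let $\mathcal F$ be a class of policies that each use $B$ bits and add cuts $\alpha^{\mathsf T}x\ge\beta$ with $\alpha\in\mathbb Z_+^n$. Assume that every column of the matrix formed by $A$ and the added cuts sums to at most $\kappa$. Let $\mathcal H$ be the class of functions, one for each policy, that map an instance to its LP bound after the cuts, divided by $n$. Put
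$$\tau=\inf_{f\in\mathcal F}\ \frac1n\,\mathbb E\log T_{\min}(f).$$

**Theorem 4.1.** Suppose that $\varepsilon>0$ and $\phi(\kappa\tau+\varepsilon)\le1/16$. Let $\hat f\in\mathcal F$ maximize the average LP bound on an independent sample. A sample of size $O(\varepsilon^{-2}(\mathrm{Pdim}(\mathcal H)\log\frac1\varepsilon+\log\frac1\delta))$ suffices to ensure, with probability at least $1-\delta$,
$$\mathbb E\log T(\hat f)\le\frac{C\,B}{\log\frac1{\phi(\kappa\tau+\varepsilon)}}+\log n+C.$$

No integer program is solved during training. Suppose that $\phi$, $\kappa$ and $B/n$ are bounded, and take $\varepsilon=o(1)$. If some policy in $\mathcal F$ has $\mathbb E\log T_{\min}=o(n)$, then the trained policy has $\mathbb E\log T=o(n)$. The hypothesis allows the best branching rule, while the conclusion holds for the worst.

## 5 Discussion and open problems

Under a smooth objective, gap closed bounds tree size once the description length of the cuts is taken into account, and the resulting bounds are tight. They are asymptotic, and we make no claim that they are numerically useful on benchmark instances.

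The policy in Theorem 3.5(2) is designed to be bad. The example has constraint coefficients of size $2^{O(\ell+R)}$, and a rule that branches on its auxiliary variables first escapes the lower bound. It is open whether tableau cuts attain the same rate under the lookahead expert of [PZK+22], or against every branching rule. The exact rate for a single tableau cut is also open. We do not address the conjecture of [KL25] that gap closed can be learned from fewer samples than tree size.

## A Proofs of main results

### A.1 The Occam bound

For $D\ge0$, define the near-optimal set
$$S(K,c,D)=\{x:\ (x,y)\in K\text{ and }c^{\mathsf T}x+d^{\mathsf T}y\ge z(K,c)-D\text{ for some }y\}.$$
It is a nonempty compact convex subset of $[0,U]^n$. Put $u=U+1$. We show that a large tree forces this set to shatter a cell of high dimension, and that this is unlikely.

*Proof of Lemma 2.5.* We recall the argument of [RV06]. A singleton shatters the cell with $J=\emptyset$. Otherwise, let $X_0,X_1$ and $j$ be as in Definition 2.4. There is a multiple $s$ of $1/Q$ with $x_j\le s$ on $X_0$ and $x_j\ge s+1/Q$ on $X_1$.

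A cell shattered by both parts cannot involve $j$. Adding $j$ to it with threshold $s$ gives a cell that is shattered by $X$ and by neither part, and this map is injective. So the number of cells shattered by $X$ is at least the sum of the numbers for $X_0$ and $X_1$. Induction completes the proof. ∎

**Lemma A.1.** If $\Delta(K,c)\le D$, then $S(K,c,D)$ contains a $1$-separated set $X$ with $T(K,c)\le3nU|X|$.

*Proof.* Take a largest best-bound tree. If the root is not branched, any singleton works. Otherwise, call a branched node *terminal* if neither of its children is branched. Let $X$ consist of the $x$-parts of the LP optima at the terminal nodes. These optima have value at least $z_{\rm IP}\ge z(K,c)-D$, so $X\subseteq S(K,c,D)$.

If both children of a node are branched, the points below the two children are separated by a margin of at least $1$ in the branching coordinate. By induction up the tree, the points are distinct and $X$ is $1$-separated.

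Each branching shortens the range of a variable by at least $1$, so a path contains at most $nU$ branched nodes. Every branched node lies on the path to a terminal node. Hence $T\le2nU|X|+1$. ∎

**Lemma A.2 (Amplification).** Let $S\subseteq[0,U]^n$ be convex and contain a $1$-separated set $X$. For an integer $p\ge1$, put $q=1+u+\dots+u^{p-1}$. Then $S$ contains a $(1/q)$-separated set of size $|X|^p$.

*Proof.* Consider the Minkowski sum $Y_p=X+uX+\dots+u^{p-1}X$, which lies in $[0,u^p-1]^n$. We claim that it is $1$-separated and has $|X|^p$ elements. This is clear for $p=1$.

The set $Y_{p+1}$ is the union of the translates $u^px+Y_p$ over $x\in X$. Split this family of translates by following the recursive partition of $X$. Each split has margin at least $u^p-(u^p-1)=1$, so in particular the translates are disjoint. Each translate is $1$-separated by induction, which proves the claim.

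Finally, $Y_p/q\subseteq S$ by convexity. ∎

**Lemma A.3.** Fix $K$, $D$ and a $Q$-cell $(J,t)$ of dimension $k\ge1$. If $c$ is $\phi$-smooth, then $S(K,c,D)$ shatters the cell with probability at most $(2\phi QD)^k/k!$.

*Proof.* Fix the coordinates of $c$ outside $J$. Let $\Omega\subseteq\mathbb R^J$ be the set of values of the remaining coordinates for which the cell is shattered. This set is closed, because $K$ is compact and $z(K,\cdot)$ is continuous.

Let $c,c'$ be the objectives given by two points of $\Omega$. Choose $x\in S(K,c,D)$ with $x_j\le t_j$ for those $j\in J$ where $c_j>c'_j$, and with $x_j\ge t_j+1/Q$ on the rest of $J$. Choose $x'\in S(K,c',D)$ with the opposite pattern. Then
$$(c-c')^{\mathsf T}(x'-x)\ge\|c-c'\|_1/Q.$$
Let $y,y'$ be the corresponding continuous parts. Near-optimality gives
$$c^{\mathsf T}x+d^{\mathsf T}y\ge c^{\mathsf T}x'+d^{\mathsf T}y'-D,\qquad c'^{\mathsf T}x'+d^{\mathsf T}y'\ge c'^{\mathsf T}x+d^{\mathsf T}y-D.$$
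Adding the two inequalities yields $(c-c')^{\mathsf T}(x'-x)\le2D$. So $\Omega$ has $\ell_1$-diameter at most $2QD$, and $(\Omega-\Omega)/2$ lies in the $\ell_1$-ball of radius $QD$. By the Brunn–Minkowski inequality,
$$\operatorname{vol}\Omega\le\operatorname{vol}\frac{\Omega-\Omega}2\le\frac{(2QD)^k}{k!}.$$
The joint density of the coordinates in $J$ is at most $\phi^k$, and the lemma follows. ∎

*Proof of Theorem 3.1.* Fix $K$ and $\ell$, and set
$$D=2^{-\ell}n/\phi,\qquad B'=B(K)+\log\tfrac1\delta,\qquad p=\lceil\sqrt{\ell\log\ell}\,\rceil,$$
$$a=\log(2e\ell),\qquad \ell'=\ell-1-2a-2p\log u.$$
There is an $\ell_0$, depending only on $U$, such that $\ell'\ge\ell/2$ for all $\ell\ge\ell_0$. For $\ell<\ell_0$, the theorem follows from $T\le2u^n$ and $B'\ge n$ by taking $C$ large.

Assume $\ell\ge\ell_0$, and let $k=\lceil(B'+\ell)/\ell'\rceil$. Then $k\ge n/\ell$, so $2en/k\le2^a$. We claim that, outside an event of probability at most $\delta2^{-B(K)-\ell}$, the inequality $\Delta(K,c)\le D$ implies
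$$\log T\le k(\log u+a/p)+\log(3nU).\tag{1}$$

If $k>n$, this follows from $T\le2u^n$. Suppose $k\le n$. Take $q$ as in Lemma A.2 and put $Q=2q$, so that $Q\le QU\le2u^p$. There are $\binom nk(QU)^k$ cells of dimension $k$. By Lemma A.3 and $k!\ge(k/e)^k$, the probability that $S(K,c,D)$ shatters one of them is at most
$$\left(\frac{en}k\cdot2u^p\cdot\frac{4e\phi u^pD}k\right)^k=\left(2\Big(\frac{2en}k\Big)^2u^{2p}\,2^{-\ell}\right)^k\le2^{-k\ell'}\le\delta2^{-B(K)-\ell}.$$

Suppose that none of these cells is shattered. Then no cell of larger dimension is shattered either. If $\Delta(K,c)\le D$, take $X$ from Lemma A.1. Lemmas A.2 and 2.5 give
$$|X|^p\le\sum_{i<k}\binom ni(QU)^i\le\Big(\frac{en}k\Big)^k(2u^p)^k\le2^{ak}u^{pk}.$$
This proves (1).

The exceptional probabilities sum to at most $\delta$ over all $K$ and $\ell$. Moreover, $k\le B'/\ell'+3$, and both $\ell/\ell'-1$ and $a/p$ are $O(\sqrt{\log\ell/\ell})$. Substituting these estimates in (1) proves the theorem. ∎

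*Proof of Corollary 3.2.* Let $\ell=\lfloor\frac12\log\frac1{\phi\gamma}\rfloor\ge2$. By Markov's inequality, $\Delta>2^{-\ell}n/\phi$ has probability at most $\phi\gamma2^\ell\le2^{-\ell}$.

Condition on $(P,d)$, and apply Theorem 3.1 to the possible outputs of the policy, with constant description length $B$ and $\delta=2^{-n}$. Outside an event of total probability at most $2^{-\ell}+2^{-n}$, we get $\log T\le CB/\ell+\log n+C$. That event contributes at most $(2^{-\ell}+2^{-n})(n\log u+1)=O(B/\ell+1)$ to the expectation. ∎

### A.2 Sharpness

*Proof of Theorem 3.3.* Put $\eta=2^{-\ell-2}$ and $M=6n/\eta^2$. The program maximizes $c^{\mathsf T}x+\sum_{j\le t}y_j$ over $x\in\{0,1\}^n$, subject to
$$0\le y_j\le Mx_j,\qquad y_j\le M(1-x_j)\qquad(j\le t).$$
Feasible points have $y=0$, so $z_{\rm IP}=\sum_jc_j$. For each $a\in\{\eta,2\eta,\dots,1\}^t$, the pool contains the valid cut
$$\sum_{j\le t}y_j\le\psi(a)+\sum_{j\le t}a_j(1-x_j),\qquad\text{where }\psi(a)=\eta\Big(2t+1-\sum_{j\le t}a_j\Big).$$
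Let $K_a$ be the resulting relaxation. The pool also contains the cut $y_2+\dots+y_t\le0$, so it has $2^{t(\ell+2)}+1$ members.

With this last cut, the root optimum almost surely has $x_1=1/2$ and all other $x_j=1$. Both children have integral optima, so $T=3$. The remaining gap is at least $(M-1)/2$.

On $K_a$, the objective exceeds $z_{\rm IP}$ by at most
$$f_a(x)=\psi(a)+\sum_{j\le t}(a_j-c_j)(1-x_j).$$
Conversely, take $x\in\{0,1\}^t\times\{1\}^{n-t}$ and any $j\le t$, and move $x_j$ into the interval by $\eta^2/2$. Now $y_j$ may take any value in $[0,3n]$, so we can choose it to make the cut tight. This gives a point of $K_a$ with value at least
$$z_{\rm IP}+f_a(x)-\eta^2/2.\tag{2}$$
Let $W(a)=\psi(a)+\sum_{j\le t}(a_j-c_j)_+$ be the maximum of $f_a$ on the cube. We have shown that
$$W(a)-\eta^2/2\le\Delta(K_a,c)\le W(a).$$

Since $W(\eta,\dots,\eta)\le(3t+1)\eta\le2^{-\ell}n$, every cut that maximizes gap closed leaves a gap of at most $2^{-\ell}n$. It therefore defines some $K_a$.

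This vector $a$ satisfies $a_j>c_j-\eta$ for all $j\le t$. Otherwise, raising $a_j$ by $\eta$ would lower $W$ by $\eta^2$ and strictly decrease the gap. As $\psi(a)\ge(t+1)\eta$, it follows that $f_a\ge\eta$ on the cube.

By (2), any node containing two points of $\{0,1\}^t\times\{1\}^{n-t}$ has LP value above $z_{\rm IP}$ and cannot be a leaf. Each of these $2^t$ points lies in some leaf, so $T_{\min}\ge2^t$. ∎

### A.3 Rounds of tableau cuts

*Proof of Proposition 3.4.* At the start of a round, the LP has at most $m+r$ rows and $n+m+r$ variables, counting slacks. There are at most $2^{n+m+r}$ bases, $2^{m+r}$ sets of tableau rows, and $2^r$ sets of cuts to delete. These choices determine the next LP. ∎

*Proof of Theorem 3.5.* For part 1, apply Theorem 3.1 with $B=10Rn$ and $\delta=2^{-n}$, and use $T\le2^{n+1}$.

For part 2, we build independent blocks, each with one unprofitable variable $x$ and several auxiliary variables. Each round writes one bit into each of many cut coefficients. The policy chooses these bits so that the LP profit of the auxiliary variables almost exactly cancels the cost of $x$.

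**Step 1: the instance.** Put
$$N=2^R,\qquad a=2^{\lceil R/2\rceil},\qquad h=\lceil(\ell+8)/R\rceil,\qquad V=N^h\ge2^{\ell+8}.$$
Note that $N\le a^2\le2N$. A block has nonnegative integer variables $x,v,w$ and $z_1,\dots,z_{32h}$. The $z_i$ are divided into levels $\lambda=0,\dots,h-1$ of $32$ variables each, and we set $H_i=4Na^\lambda$ for $z_i$ in level $\lambda$. The rows are
$$x\le1,\qquad w\le1,\qquad Vv-x\le1,\qquad Vv+x\le2,\qquad128w-N\sum_iz_i\le0,$$
$$(H_i-1)z_i-x\le R,\qquad H_iz_i\le H_i,\qquad(H_i+1)z_i\le H_i+1\qquad(i\le32h).$$

Let $\varepsilon=1/1000$, $G=1+N/128$, $F=\sum_i1/(H_i-N)$ and $\Lambda=G(F+1/N)$. Then
$$F\le\sum_i\frac2{H_i}\le\frac{32}N,\qquad\frac1{128}\le\frac GN\le1,\qquad\frac1{128}\le\Lambda\le33.$$
The profits $c_v,c_w,c_{z_i}$ are uniform on $[1,1+\varepsilon]$, and $-c_x$ is uniform on $[\Lambda-\varepsilon,\Lambda]$. All are independent.

The program has $k=\lfloor n/(3+32h)\rfloor$ blocks. Each leftover variable has upper bound $1$ and a profit uniform on $[-1-\varepsilon,-1]$. There are at most $3n$ rows. Since $h\le6\max\{1,\ell/R\}$,
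$$k\ge\frac n{210}\min\{1,R/\ell\}-1.$$
We may assume $k\ge1$, as the claim is otherwise trivial.

Integer solutions have $v=w=z_i=0$, and $c_x<0$, so $z_{\rm IP}=0$. Setting $z_i=1/H_i$ in level $0$, $w=1/16$ and all other variables to $0$ is feasible for the LP. Hence $\Delta(P,c)\ge k/16$.

**Step 2: the target coefficients.** Fix a block. Put $g_i=c_{z_i}+Nc_w/128\in[G,(1+\varepsilon)G]$. For an integer vector $e$, define the *deficit*
$$\rho(e)=-c_x-\sum_i\frac{g_i}{H_i-e_i}.$$
At $e=(N,\dots,N)$ we have
$$\frac GN\ge\rho(e)\ge\frac GN-\varepsilon-\varepsilon GF\ge\frac GN(1-160\varepsilon)>\frac1{200}.\tag{3}$$

We now raise the $e_i$ one unit at a time within $[N,2N-1]$. We treat the levels in increasing order, and leave a level when its increments are exhausted or the next one would make the deficit negative.

In a level with $H_i=H$, one increment lowers the deficit by an amount between $G/H^2$ and $8G/H^2$. The level has $32(N-1)\ge16N$ increments, whose total effect is at least $16NG/H^2$. For level $0$ this quantity equals $G/N$. For a later level it is at least $8G/(H/a)^2$.

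By (3) and induction, the deficit on leaving a level therefore lies in $[0,8G/H^2]$. We end with integers $e_i^*\in[N,2N-1]$ such that
$$0\le\rho(e^*)\le\frac{8G}{16N^2a^{2(h-1)}}\le\frac1{2V}.\tag{4}$$

**Step 3: each round appends one bit.** For $0\le s\le R$, let $e_i^{(s)}=\lfloor e_i^*/2^{R-s}\rfloor$. Then $e_i^{(0)}=1$ and $e_i^{(s+1)}=2e_i^{(s)}+b_i^{(s)}$ for some bit $b_i^{(s)}$. Consider the inequalities
$$(H_i-e_i^{(s)})\,z_i-x\le R-s\qquad(i\le32h).\tag{$E_s$}$$
The inequalities $(E_0)$ are original rows. We show that, for $s<R$, the policy can add $(E_{s+1})$ in round $s+1$. It then deletes the cuts of the previous round, so it keeps at most $32hk\le n$ cuts.

Write $\beta=R-s\ge1$, $M_i=H_i-e_i^{(s)}>2N$ and $f_i=(e_i^{(s)}+b_i^{(s)})/M_i$. Since $e_i^{(s)}+b_i^{(s)}\le2^{s+1}$ and $\beta+1\le2^\beta$,
$$0<f_i(\beta+1)\le2N/M_i<1.\tag{5}$$
The coefficient of $z_i$ in $(E_{s+1})$ is $(1-f_i)M_i$. By (5), for every $x\in[0,1]$ the upper bound on $z_i$ given by $(E_{s+1})$ is strictly smaller than that given by $(E_s)$. All these bounds are below $1$.

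Consider the LP formed by the original rows and $(E_s)$. For fixed $x$, its optimum in the block is
$$z_i=\frac{x+\beta}{M_i},\qquad v=\frac{1+\min\{x,1-x\}}V,\qquad w=\min\Big\{1,\frac N{128}\sum_iz_i\Big\}.$$
As a function of $x$, the value has slope at most $c_v/V-\rho(e^{(s)})$. This is negative by (3), because $e_i^{(s)}<N$ and $c_v/V<1/200$. So the unique optimum has $x=0$. The tight rows are $(E_s)$, the row $Vv-x\le1$, and one or both of the rows containing $w$.

By complementary slackness, every optimal dual solution gives the $i$-th row of $(E_s)$ a multiplier in $(0,g_i/M_i]$. It also gives $x$ a reduced profit of at most $c_v/V-\rho(e^{(s)})<0$. Thus $x$ and the slacks $\sigma_i=\beta+x-M_iz_i$ are nonbasic in every optimal basis.

Let $H'=H_i+b_i^{(s)}=(1+f_i)M_i$. The slack $\xi=H'-H'z_i$ of the original row $H'z_i\le H'$ is positive, hence basic. Its tableau row is
$$\xi+(1+f_i)x-(1+f_i)\sigma_i=H'-(1+f_i)\beta.$$
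By (5), the Gomory cut of this row is $\xi+x-2\sigma_i\le H'-\beta-1$. Eliminating the slacks gives
$$(2M_i-H')z_i-x\le\beta-1.$$
Since $2M_i-H'=H_i-e_i^{(s+1)}$, this is the $i$-th inequality of $(E_{s+1})$.

**Step 4: the final tree.** After $R$ rounds, the strongest bound on $z_i$ is $z_i\le x/(H_i-e_i^*)$. For fixed $x$, the optimal values of $z_i$, $w$ and $v$ are all at most $1/4$, and the value of the block is
$$-\rho(e^*)\,x+\frac{c_v}V\big(1+\min\{x,1-x\}\big).$$
By (4), this function is positive on $[0,1]$, is at most $2/V$, and has its unique maximum at $x=1/2$. As $k\le n/35$, we obtain
$$\Delta\le2k/V\le2^{-\ell}n/1000,\qquad\mathrm{gc}\ge1-32/V\ge1-2^{-\ell}.$$

Consider a node at which only block variables $x$ have been fixed, and at least one of them is still free. Its LP value is positive, hence above $z_{\rm IP}$. Every free block variable $x$ equals $1/2$, and all other fractional variables are at most $1/4$. The most-fractional rule therefore branches on a free $x$. The tree contains a complete binary tree of depth $k$, so $\log T\ge k$. ∎

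### A.4 Set covering

The lemma below uses the standard observation that bounded progress per branching forces a deep tree.

**Lemma A.4.** In the setting of Section 4, $\log T_{\min}\ge\Delta/\kappa$ for every instance and every policy.

*Proof.* Let $x$ be the LP optimum at a node, with $0<x_j<1$. We show that both children are feasible and that their LP values exceed that of the node by at most $\kappa$. For the child $x_j=1$, raise $x_j$, at a cost of at most $1\le\kappa$.

For the child $x_j=0$, let $\bar x$ be $0$ on $j$ and on the variables already fixed to $0$, and $1$ elsewhere. Every row of $A$ contains a variable other than $j$ that is positive in $x$. So $\bar x$ is a cover, and it satisfies every valid cut.

Now set $x_j$ to $0$. Each row or cut $\alpha^{\mathsf T}x\ge\beta$ becomes violated by at most $\alpha_j$. Repair it by raising coordinates $i$ with $\alpha_i\ge1$ toward $\bar x$, by a total of at most $\alpha_j$. This harms no other inequality, because all coefficients are nonnegative. The repairs cost at most the sum of column $j$, which is at most $\kappa$.

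Consequently, every node of depth less than $\Delta/\kappa$ is feasible and has an LP value below the optimal cost. No such node can be closed. ∎

*Proof of Theorem 4.1.* By uniform convergence, with probability at least $1-\delta$ the expected LP bound of $\hat f$ is within $\varepsilon n$ of the supremum over $\mathcal F$. The integer optimum does not depend on the policy. Hence, by Lemma A.4,
$$\mathbb E\,\Delta(\hat f)\le\inf_{f\in\mathcal F}\mathbb E\,\Delta(f)+\varepsilon n\le(\kappa\tau+\varepsilon)n.$$
Given the training sample, $\hat f$ is a fixed policy that uses $B$ bits. Corollary 3.2 with $\gamma=\kappa\tau+\varepsilon$ completes the proof. ∎
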